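# An Anchored Shrinking Projection Tseng-Type Algorithm with the Optimal Rate of Strong Convergence under Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the solution of $0\in(A+B)x$ nearest to a given point of a real Hilbert space can be computed. Here $A$ is $L$-Lipschitz, $B$ is maximal monotone, and $A+B$ has a zero and is $\rho$-cohypomonotone with $\sigma=1-\rho L>0$. An anchored shrinking projection Tseng-type algorithm converges strongly to the nearest solution. After $N$ evaluations its residual is $O(LD/(\sigma N))$, where $D$ bounds the initial distance to the solution set. Under an error bound with modulus $\omega$, which the algorithm does not use, its squared error is $O(D\,\omega(LD/(\sigma N))+D^2/(\sigma N))$. In infinite dimensions, both orders are optimal among deterministic methods, the second whenever $\omega(r)\ge Kr/L$ for an absolute constant $K$. For $\rho=0$, the lower bounds already hold for inverse strongly monotone operators. Minimax and split feasibility problems are treated as applications.

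## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. Given $A:\mathcal H\to\mathcal H$ and a maximal monotone $B:\mathcal H\to2^{\mathcal H}$, the variational inclusion problem asks for a point $x$ with

$$0\in(A+B)x. \tag{1}$$

We denote its solution set by $\Omega$. For monotone $L$-Lipschitz $A$ and $0<\ell<1/L$, Tseng [2] proved weak convergence of

$$y_n=(I+\ell B)^{-1}(x_n-\ell Ax_n),\qquad x_{n+1}=y_n+\ell(Ax_n-Ay_n).$$

The shrinking projection method of Takahashi et al. [3] enforces strong convergence by taking

$$\vartheta_{n+1}=P_{C_{n+1}}\vartheta_1,\qquad \Omega\subset C_{n+1}\subset C_n.$$

Hammad, ur Rehman, and De la Sen [1] combined it with a relaxed inertial Tseng step. Their Theorem 1 states that $\vartheta_n\to\tau=P_\Omega\vartheta_1$. It requires $A$ to be inverse strongly monotone, restricts the stepsizes, and assumes that the forward-backward residuals tend to zero. It gives no rate.

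Strongly convergent inertial projection methods that need no assumption on the residuals appear in [4, 5], and [5] proves a best-iterate residual bound $O(N^{-1/2})$. Methods based on Halpern's anchoring [6] attain the optimal residual $O(1/N)$ for monotone equations [7] and converge to the nearest solution [8]. This residual rate extends to $\rho$-cohypomonotone problems with $\rho L<1/2$ [9, 10].

Alacaoglu, Kim, and Wright [11, Corollary 2.2] reached the range $\sigma=1-\rho L>0$. Their method needs $\widetilde O(Ld/(\sigma^2\varepsilon))$ evaluations for residual $\varepsilon$, where $d=\|\vartheta_1-\tau\|$. Pethick et al. [12] removed a logarithm from the slower bound available under the weak Minty condition.

The conclusion of [1], however, concerns $\|\vartheta_n-\tau\|$. When $\Omega$ is not a singleton, a small residual does not make this error small, even under an error bound. Barros et al. [13] obtained rates for Halpern-type iterations on convex feasibility problems with Hölder error bounds. The lower bounds in [7, 14] do not address selection among many solutions, and we know of no earlier determination of the best possible rate for that task.

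We modify the algorithm of [1], replacing its inertial step by an anchored extrapolation and its single Tseng step by a block of relaxed steps. We prove the following.

1. Strong convergence to $\tau$ holds for Lipschitz $A$ and $\rho$-cohypomonotone $A+B$ with $\rho L<1$ and $\Omega\ne\emptyset$. Nothing is assumed about the iterates.
2. Residual $\varepsilon\le Ld$ is reached in $O(Ld/(\sigma\varepsilon))$ evaluations. This removes a factor $1/\sigma$ and the logarithm from [11].
3. Under an error bound with modulus $\omega(r)\ge Kr/L$, the error after $N$ evaluations is $O\big(\sqrt{d\,\omega(Ld/(\sigma N))}\big)$.
4. In infinite dimensions, no deterministic method improves the worst-case order in item 2 or 3, including the dependence on $\sigma$.

Several ingredients are borrowed. The residual potential comes from [7, 9], and Part 2 of our main proof adapts its relative-error form due to Jiang and Yoon [15]. Half-spaces built from inexact proximal steps go back to [16]. Reusing the previous forward value comes from [17, 18], and combining this with a small relaxation from [19]. Lemma 1(i) is known [11, 20], and enlarged anchor weights appear in [21]. The lower bound uses the resisting oracle of [22], Skorokhod's reflection map [23], and the polynomial view of spectra found, for example, in [24]. The main new ingredients are Lemma 3, estimate (12), and the operators of Lemmas 4 and 6.

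## 2. Definitions and Auxiliary Lemmas

We use the following facts from [25]. A continuous monotone map on $\mathcal H$ is maximal monotone. A maximal monotone operator has a closed convex zero set and a sequentially weak-strong closed graph. Its resolvent $J$ is defined everywhere, and both $J$ and $I-J$ are nonexpansive. For a closed convex set $C$ and $z\in C$,

$$\|z-P_Cx\|^2+\|x-P_Cx\|^2\le\|x-z\|^2. \tag{2}$$

**Definition 1.** An operator $S$ is *$\rho$-cohypomonotone*, where $\rho\ge0$, if

$$\langle v-v',y-y'\rangle\ge-\rho\|v-v'\|^2\qquad(v\in Sy,\ v'\in Sy').$$

It is *$\Lambda$-inverse strongly monotone* ($\Lambda$-ism) if this holds with $\Lambda>0$ in place of $-\rho$.

**Definition 2.** A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(0)=0$ and $\omega(r)/r$ is nonincreasing. Problem (1) has the *error bound* $\omega$ if

$$\operatorname{dist}(y,\Omega)\le\omega(\|v\|)\qquad\text{whenever }v\in(A+B)y. \tag{3}$$

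Our standing hypothesis is the following.

**(H)** $A$ is $L$-Lipschitz with $L>0$, $B$ is maximal monotone, $A+B$ is $\rho$-cohypomonotone, $\sigma=1-\rho L>0$, and $\Omega\neq\emptyset$.

The operators in [1, Theorem 1] satisfy (H) with $\rho=0$ and $L=1/\Lambda$. Put

$$\delta=\frac\sigma2,\qquad \ell=\frac{1-\delta}{L},\qquad \beta=\frac\delta8,\qquad J=(I+\ell B)^{-1}. \tag{4}$$

Then $\ell L=1-\delta$, $\rho/\ell=(1-2\delta)/(1-\delta)\le1-\delta$, $1/\ell\le2L$, and $\beta\le1/16$.

**Lemma 1.** *Assume (H). For each $a\in\mathcal H$ there is exactly one $y$ with $a-y\in\ell(A+B)y$. The map $Fa=a-y$ has the following properties:*

(i) $\langle Fa-Fa',a-a'\rangle\ge\delta\|Fa-Fa'\|^2$.

(ii) $\delta\|Fa-Fa'\|^2\le\|a-a'\|^2$.

(iii) *$\Omega=F^{-1}(0)$ is closed and convex. If $v_n\in(A+B)y_n$, $y_n\rightharpoonup y$, and $v_n\to0$, then $y\in\Omega$.*

*Proof.* The inclusion says that $y$ is the fixed point of the contraction $y\mapsto J(a-\ell Ay)$. Put $q=Fa-Fa'$ and $p=y-y'$, so that $a-a'=p+q$. Cohypomonotonicity gives

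$$\langle q,p\rangle\ge-(1-\delta)\|q\|^2,$$

which is (i). Monotonicity of $B$ and $\ell L\le1$ give $\langle q,p\rangle\ge-\|p\|^2$. Adding these two inequalities yields (ii).

By (i), $F$ is continuous and monotone, hence maximal monotone. Since $F(y_n+\ell v_n)=\ell v_n$, statement (iii) follows. □

Define the *Tseng step* $\mathsf T(x,y)=(y^+,a^+)$ by

$$y^+=J(x-\ell Ay),\qquad a^+=x+\ell(Ay^+-Ay).$$

Then $a^+-y^+\in\ell(A+B)y^+$. Thus every step produces an exact value of $F$, namely

$$Fa^+=a^+-y^+. \tag{5}$$

**Lemma 2.** *Assume (H). Let $c\in\mathcal H$, $a^*=(I+F)^{-1}c$, and $(y^+,a^+)=\mathsf T(x,2x-c)$. Then*

$$\max\{\|a^+-a^*\|,\ \|Fa^+-Fa^*\|\}\le6\|x-a^*\|.$$

*Proof.* Put $y^*=a^*-Fa^*=2a^*-c$, $p=x-\ell A(2x-c)$, and $p^*=a^*-\ell Ay^*$. Then $\|p-p^*\|\le3\|x-a^*\|$. Moreover,

$$a^+=p+\ell AJp,\qquad Fa^+=(I-J)p+\ell AJp.$$

The same formulas with $p^*$ give $a^*$ and $Fa^*$. Both right-hand sides are $2$-Lipschitz in $p$. □

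The next lemma shows that $O(1/\sigma)$ steps approximate the resolvent of $F$ to any fixed relative accuracy.

**Lemma 3.** *Assume (H). Let $a^*=(I+F)^{-1}c$, $x_0=a_0$, and $y_0=a_0-Fa_0$. For $k\ge1$, define*

$$(y_k,a_k)=\mathsf T(x_{k-1},y_{k-1}),\qquad x_k=x_{k-1}-\beta(2a_k-y_k-c). \tag{6}$$

*Then $\|x_k-a^*\|^2\le2(1-\beta)^k\|x_0-a^*\|^2$.*

*Proof.* Write

$$\tilde x_k=x_k-a^*,\quad \tilde a_k=a_k-a^*,\quad q_k=Fa_k-Fa^*,\quad f_k=a_k-x_k.$$

For $k\ge1$, put $e_k=\ell(Ay_k-Ay_{k-1})$ and $h_k=\tilde a_k+q_k$. By (5) and (6),

$$\tilde a_k=\tilde x_{k-1}+e_k,\qquad \tilde x_k=\tilde x_{k-1}-\beta h_k,\qquad f_k=e_k+\beta h_k.$$

Let $b_k=Fa_k-\ell Ay_k\in\ell By_k$ and $g_k=b_k-b_{k-1}$. Then

$$q_k-e_k=q_{k-1}+g_k,\qquad (y_k-y_{k-1})+g_k=-f_{k-1}.$$

Since $\langle g_k,y_k-y_{k-1}\rangle\ge0$ and $\|e_k\|\le(1-\delta)\|y_k-y_{k-1}\|$, we obtain

$$(1-\delta)^{-2}\|e_k\|^2+\|g_k\|^2\le\|f_{k-1}\|^2. \tag{7}$$

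Set $U_k=\|\tilde x_k\|^2+\|f_k\|^2$. Expanding the squares gives

$$U_k=\|\tilde x_{k-1}\|^2+\|e_k\|^2+2\beta\langle h_k,e_k-\tilde x_{k-1}\rangle+2\beta^2\|h_k\|^2.$$

We use four relations, the second of which relies on Lemma 1(i):

$$
\begin{aligned}
\langle\tilde a_k,e_k-\tilde x_{k-1}\rangle&=\|e_k\|^2-\|\tilde x_{k-1}\|^2,\\
\langle q_k,e_k-\tilde x_{k-1}\rangle&=2\langle q_k,e_k\rangle-\langle q_k,\tilde a_k\rangle
\le(1-\delta)\|q_k\|^2+\|e_k\|^2-\|q_{k-1}+g_k\|^2,\\
-2\beta\|q_{k-1}+g_k\|^2&\le-2\beta(1-2\beta)\|q_{k-1}\|^2+(1-2\beta)\|g_k\|^2,\\
\|h_k\|^2&\le2\|q_k\|^2+4\|\tilde x_{k-1}\|^2+4\|e_k\|^2.
\end{aligned}
$$

With $\nu=2\beta(1-\delta+2\beta)=2\beta(1-6\beta)$, they yield

$$
\begin{aligned}
U_k-\nu\|q_k\|^2\le{}&(1-2\beta+8\beta^2)\|\tilde x_{k-1}\|^2+(1+4\beta+8\beta^2)\|e_k\|^2\\
&+(1-2\beta)\|g_k\|^2-2\beta(1-2\beta)\|q_{k-1}\|^2.
\end{aligned}
$$

We have $8\beta^2\le\beta$, $(1+5\beta)(1-8\beta)^2\le1-\beta$, and $2\beta(1-2\beta)\ge(1-\beta)\nu$. Hence (7) gives

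$$U_k-\nu\|q_k\|^2\le(1-\beta)\big(U_{k-1}-\nu\|q_{k-1}\|^2\big).$$

By Lemma 1(ii),

$$\nu\|q_k\|^2\le\frac{2\beta}{\delta}\|\tilde x_k+f_k\|^2\le\frac12U_k.$$

Therefore $U_k\le2(1-\beta)^kU_0$. Since $f_0=0$, the claim follows. □

## 3. Anchored Shrinking Projection Relaxed Tseng-Type Algorithm

**Algorithm 1.**

**Initialization.** Choose $\vartheta_1\in\mathcal H$ and take the parameters (4). Set $\phi_0=\psi_0=\vartheta_1$, $w_0=0$, $C_1=\mathcal H$, and

$$M=\lceil13/\beta\rceil,\qquad \alpha_n=\frac4{n+3},\qquad\lambda_n=1-\alpha_n.$$

For $n=1,2,\dots$, perform the following steps.

**St. (i).** Put $c_n=\alpha_n\vartheta_1+\lambda_n\phi_{n-1}$ and $\bar a_n=c_n-\lambda_nw_{n-1}$.

**St. (ii).** Put $(y_0,a_0)=\mathsf T(\bar a_n,2\bar a_n-c_n)$ and $x_0=a_0$. Run (6) with $c=c_n$ for $k=1,\dots,M$.

**St. (iii).** Put $(\psi_n,\phi_n)=\mathsf T(x_M,2x_M-c_n)$, $w_n=\phi_n-\psi_n$, and $v_n=w_n/\ell$.

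**St. (iv).** Put $C_{n+1}=\{z\in C_n:\langle w_n,z-\phi_n\rangle\le0\}$.

**St. (v).** Put $\vartheta_{n+1}=P_{C_{n+1}}\vartheta_1$.

One iteration uses at most $M+4\le213/\sigma$ evaluations of $A$ and $M+2$ evaluations of $J$. The projection requires neither.

**Theorem 1.** *Assume (H), and let $\tau=P_\Omega\vartheta_1$ and $d=\|\vartheta_1-\tau\|$. Then Algorithm 1 is well defined, and the following statements hold.*

(a) *The sequences $\{\vartheta_n\}$, $\{\phi_n\}$, and $\{\psi_n\}$ converge strongly to $\tau$.*

(b) *For every $n\ge1$, we have $v_n\in(A+B)\psi_n$ and*

$$\|v_n\|\le\frac{16Ld}{n+3}.$$

(c) *If (3) holds with a modulus $\omega$, at least at the pairs $(\psi_k,v_k)$, then for every $n\ge1$,*

$$\max\Big\{\|\vartheta_{n+1}-\tau\|^2,\ \tfrac34\|\phi_n-\tau\|^2\Big\}\le3d\,\omega\Big(\frac{16Ld}{n+3}\Big)+\frac{28d^2}{n+3}. \tag{8}$$

*Proof.* After a translation, we may assume that $\vartheta_1=0$.

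**Part 1. The algorithm is well defined and has small relative error.** By (5), $w_n=F\phi_n$ and $v_n\in(A+B)\psi_n$. Monotonicity of $F$ gives $\langle w_n,z-\phi_n\rangle\le0$ for $z\in\Omega$. Thus each $C_n$ is a closed convex set containing $\Omega$.

Put $E_n=\phi_n+w_n-c_n$ and $s_n=w_n-\lambda_nw_{n-1}$. We claim that

$$\|E_n\|\le\tfrac14\|s_n\|. \tag{9}$$

Let $a^*=(I+F)^{-1}c_n$ and $R=\|\bar a_n-a^*\|=\|Fa^*-\lambda_nw_{n-1}\|$. Lemmas 2 and 3 give

$$\|x_M-a^*\|^2\le72e^{-13}R^2\le(R/54)^2.$$

By Lemma 2 again, $\|\phi_n-a^*\|\le R/9$ and $\|w_n-Fa^*\|\le R/9$. Hence $\|E_n\|\le2R/9$ and $\|s_n\|\ge8R/9$, which proves (9).

**Part 2. The residual estimate.** Put $Z_n=\phi_n-\lambda_n\phi_{n-1}=E_n-w_n$. Then

$$\lambda_n(\phi_n-\phi_{n-1})=Z_n-\alpha_n\phi_n,\qquad \phi_n-\phi_{n-1}=Z_n-\alpha_n\phi_{n-1}.$$

We have $\lambda_n\langle w_n-w_{n-1},\phi_n-\phi_{n-1}\rangle\ge0$, by monotonicity if $n\ge2$ and because $\lambda_1=0$ if $n=1$. Substituting the two identities and using (9), we get

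$$
\begin{aligned}
\alpha_n\big(\langle w_n,\phi_n\rangle-\lambda_n\langle w_{n-1},\phi_{n-1}\rangle\big)
&\le\langle s_n,E_n-w_n\rangle\\
&\le-\tfrac12\|w_n\|^2+\tfrac12\lambda_n^2\|w_{n-1}\|^2-\tfrac14\|s_n\|^2.
\end{aligned}
$$

Define $W_0=0$ and $W_n=\langle w_n,\phi_n\rangle+\|w_n\|^2/(2\alpha_n)$. Since $\lambda_n/\alpha_n\le1/\alpha_{n-1}$ for $n\geq2$, a second use of (9) gives

$$W_n+\frac4{\alpha_n}\|E_n\|^2\le\lambda_nW_{n-1}. \tag{10}$$

In particular, $W_n\le0$. On the other hand, $\langle w_n,\phi_n\rangle\ge\langle w_n,\tau\rangle\ge-d\|w_n\|$. Consequently,

$$\|w_n\|\le2\alpha_nd,\qquad -W_n\le\tfrac12\alpha_nd^2. \tag{11}$$

Since $1/\ell\le2L$, this proves (b).

**Part 3. An estimate on the whole shrinking set.** Fix $n$ and $z\in C_{n+1}$, and write $\xi_k=\phi_k-z$. For $1\le k\le n$,

$$\xi_k=\lambda_k\xi_{k-1}-\alpha_kz+E_k-w_k,\qquad\langle w_k,\xi_k\rangle\ge0.$$

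Take the inner product of the first relation with $2\xi_k$, and use

$$
\begin{aligned}
2\langle\xi_{k-1},\xi_k\rangle&\le\|\xi_{k-1}\|^2+\|\xi_k\|^2,\\
-2\langle z,\xi_k\rangle&=\|z\|^2+\|\xi_k\|^2-\|\phi_k\|^2,\\
2\langle E_k,\xi_k\rangle&\le\frac{\alpha_k}4\|\xi_k\|^2+\frac4{\alpha_k}\|E_k\|^2.
\end{aligned}
$$

Together with (10), these give

$$\Big(1-\frac{\alpha_k}4\Big)\|\xi_k\|^2+W_k\le\lambda_k\big(\|\xi_{k-1}\|^2+W_{k-1}\big)+\alpha_k\big(\|z\|^2-\|\phi_k\|^2\big).$$

Let $S_k=k(k+1)(k+2)$. Multiplying by $k(k+1)(k+3)$, we find

$$S_k\big(\|\xi_k\|^2+W_k\big)\le S_{k-1}\big(\|\xi_{k-1}\|^2+W_{k-1}\big)+k(k+1)\big(4\|z\|^2-4\|\phi_k\|^2-W_k\big).$$

The weights $\pi_{n,k}=3k(k+1)/S_n$, $1\le k\le n$, sum to one. They also satisfy

$$\sum_{k=1}^n\pi_{n,k}\alpha_k\le\frac{12}{S_n}\cdot\frac{n+1}{n+3}\sum_{k=1}^nk\le\frac32\alpha_n.$$

Summing over $k$ and applying (11), we obtain

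$$\|\xi_n\|^2\le\frac43\sum_{k=1}^n\pi_{n,k}\big(\|z\|^2-\|\phi_k\|^2\big)+\frac34\alpha_nd^2.$$

Hence, for every $z\in C_{n+1}$,

$$\tfrac34\|\phi_n-z\|^2+d^2-\|z\|^2\le\Gamma_n:=\sum_{k=1}^n\pi_{n,k}\big(d^2-\|\phi_k\|^2\big)+\alpha_nd^2. \tag{12}$$

By (2), $\|\vartheta_{n+1}-\tau\|^2\le d^2-\|\vartheta_{n+1}\|^2$. The choices $z=\vartheta_{n+1}$ and $z=\tau$ in (12) therefore give

$$\max\Big\{\|\vartheta_{n+1}-\tau\|^2,\ \tfrac34\|\phi_n-\tau\|^2\Big\}\le\Gamma_n. \tag{13}$$

**Part 4. Strong convergence.** Since $\Gamma_n\le2d^2$, the sequence $\{\phi_n\}$ is bounded. We also have $\phi_n-\psi_n\to0$ and $v_n\to0$. By Lemma 1(iii), all weak cluster points of $\{\phi_n\}$ lie in $\Omega$, so $\liminf\|\phi_n\|\ge d$.

For fixed $k$, $\pi_{n,k}\to0$ as $n\to\infty$. It follows that $\limsup\Gamma_n\le0$, and (13) proves (a).

**Part 5. The rate.** By (3), (11), and (b),

$$d^2-\|\phi_k\|^2\le2d(d-\|\phi_k\|)\le2d\operatorname{dist}(\phi_k,\Omega)\le2d\,\omega(4Ld\alpha_k)+4\alpha_kd^2.$$

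For $k\le n$, Definition 2 gives $\omega(4Ld\alpha_k)\le(\alpha_k/\alpha_n)\,\omega(4Ld\alpha_n)$. Averaging with the weights $\pi_{n,k}$ yields

$$\Gamma_n\le3d\,\omega(4Ld\alpha_n)+7\alpha_nd^2.$$

With (13), this is (8). □

**Corollary 1.** *Assume (H), and let $0<\gamma\le1$. If $\operatorname{dist}(y,\Omega)\le\kappa\|v\|^\gamma$ for all $(y,v)$ in the graph of $A+B$ near $(\tau,0)$, then $\|\vartheta_n-\tau\|=O(n^{-\gamma/2})$.*

*Proof.* The inequality holds at all but finitely many pairs $(\psi_k,v_k)$, and $v_k=0$ implies $\psi_k\in\Omega$. After enlarging $\kappa$, Theorem 1(c) applies. □

**Remark 1.** The proof allows $C_{n+1}$ to be replaced by any smaller closed convex set containing $\Omega$. Valid cuts computed at inertial points, as in [1], can therefore be added.

**Remark 2.** The constant $L$ need not be known. Parts 2–5 use St. (ii) and St. (iii) only through $w_n\in\ell(A+B)\psi_n$, with $\ell\ge\rho$, and the computable inequality (9). Take positive trial constants $L_j<1/\rho$ increasing to $1/\rho$, where $1/0=\infty$. Restart with the next constant whenever (9) fails. No failure occurs once $L_j\ge L$, so there is a last run. Theorem 1 holds for that run with its trial constant in place of $L$.

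## 4. Optimality of the Rates

In this section $\mathcal H$ is infinite-dimensional, and the hard problems have $B=0$. A *deterministic method with $N$ evaluations* queries $A$ at points $x_0,\dots,x_{N-1}$ and returns a point $x_N$. Each point may be any function of the earlier answers, of $\vartheta_1$, and of the parameters of the problem class. This covers inertia, line searches, and shrinking projections.

A *chain* for a map $G$ on a Euclidean space is a sequence of subspaces $V_0\subset V_1\subset\cdots$ with $G(V_k)\subset V_{k+1}$ for all $k$.

**Lemma 4.** *Let $m\ge1$ be an integer, $0<b\le1$, and $\Delta=1/(1+mb^2)$. There is a $1$-ism map $G$ on $\mathbb R^m\times\mathbb R$ with a chain $\{V_k\}$ whose zero set $Z$ and least-norm zero $z^*$ satisfy $\|z^*\|\le1$ and*

$$\operatorname{dist}(u,Z)\le2\|Gu\|+\min\{\Delta,\ 4b^{-2}\|Gu\|\}\quad\text{for all }u, \tag{14}$$

$$\operatorname{dist}(z^*,V_k)^2=(1-k/m)\,\Delta(1-\Delta)\quad\text{for }0\le k\le m. \tag{15}$$

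*Proof.* For $u=(x,t)$, put $Y_0=0$ and

$$Y_i=\tfrac12\max_{j\le i}\big(b(1-t)-x_j\big)_+,\qquad y_i=Y_i-Y_{i-1},\qquad G_0u=-(y_1,\dots,y_m,bY_m).$$

Let $q_i=2Y_i+x_i-b(1-t)$. Then $y_i\ge0$, $q_i\ge0$, and $y_iq_i=0$. For two points $u,u'$, it follows that $\sum_i(y_i-y_i')(q_i-q_i')\le0$. Rearranging gives

$$
\begin{aligned}
\langle G_0u-G_0u',u-u'\rangle&\ge2\sum_i(y_i-y_i')(Y_i-Y_i')\\
&=\|y-y'\|^2+(Y_m-Y_m')^2\ge\|G_0u-G_0u'\|^2.
\end{aligned}
$$

So $G_0$ is $1$-ism. Its zero set is $Z_0=\{(x,t):x_i+bt\ge b\text{ for all }i\}$.

Let $\mathcal K=\{(x,t):x\ge0,\ t\ge1-\Delta\}$ and $G=\frac12(G_0+I-P_{\mathcal K})$. As an average of $1$-ism maps, $G$ is $1$-ism. All coordinates of $G_0u$ and of $u-P_{\mathcal K}u$ are nonpositive. Hence

$$Z=Z_0\cap\mathcal K,\qquad \|u-P_{\mathcal K}u\|\le2\|Gu\|,\qquad bY_m\le2\|Gu\|.$$

The point $(x',t')=P_{\mathcal K}u$ dominates $u$ coordinatewise. It is moved into $Z$ by increasing $t'$ by

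$$\max_j(1-t'-x_j'/b)_+\le\min\{\Delta,\ 2Y_m/b\}.$$

This proves (14).

The point $z^*=(b\Delta,\dots,b\Delta,1-\Delta)$ makes every constraint of $Z_0$ active and equals $b\Delta$ times the sum of the inward normals $(e_i,b)$. It is therefore the least-norm point of $Z_0$. It also lies in $\mathcal K$, and $\|z^*\|^2=1-\Delta$.

Finally, let $V_k=\{(x,t):x_i=0\text{ for }i>k\}$. On $V_k$ we have $y_i=0$ for $i>k+1$, and $P_{\mathcal K}$ preserves $V_k$. So $\{V_k\}$ is a chain. The identity $\operatorname{dist}(z^*,V_k)^2=(m-k)b^2\Delta^2$ gives (15). □

We next show that cohypomonotonicity allows any chain to be slowed down by a factor of order $1/\sigma$.

**Lemma 5.** *Let $0<\sigma\le1/18$ and $h=\lfloor1/(18\sigma)\rfloor$. There are finitely many weights $p_i>0$ with sum one, numbers $\chi_i\in(0,2]$, and complex numbers $\mu_i,\epsilon_i$ with $|\epsilon_i|=1$, such that*

$$|\mu_i|^2=1-\tfrac49\chi_i,\qquad\operatorname{Re}\mu_i+(1-\sigma)|\mu_i|^2\ge\tfrac19\chi_i, \tag{16}$$

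*and every real polynomial $Q$ of degree less than $h$ satisfies*

$$Q(0)=21\sum_ip_i\chi_i\operatorname{Re}\big(\epsilon_iQ(\mu_i)\big). \tag{17}$$

*Proof.* Put $\mu(\zeta)=-(1+2\zeta)/3$ and $\chi(\zeta)=1-\operatorname{Re}\zeta$. Let $\mathcal A$ be the arc $\{|\zeta|=1:\chi(\zeta)\ge9\sigma\}$. On the unit circle, $|\mu|^2=1-\frac49\chi$ and $\operatorname{Re}\mu=-1+\frac23\chi$. So (16) holds on $\mathcal A$.

The complement of $\mathcal A$ in the circle is $\{|\arg\zeta|<\theta_0\}$, where $s=\sin(\theta_0/2)$ satisfies $s^2=9\sigma/2\le1/4$. Its normalized length is $\theta_0/\pi\le s$.

Let $P$ be a real polynomial of degree at most $n=h+1$ with $|P|\le1$ on $\mathcal A$. Then $|P(e^{\mathrm i\theta})|^2$ is a polynomial of degree at most $n$ in $\cos\theta$, bounded by one on $[-1,\cos\theta_0]$.

Chebyshev's inequality states that a real polynomial of degree at most $n$ bounded by one on $[-1,1]$ has modulus at most $(X+\sqrt{X^2-1})^n$ at $X\ge1$. The increasing affine map of $[-1,\cos\theta_0]$ onto $[-1,1]$ sends $1$ to $(1+s^2)/(1-s^2)$. Thus, on the whole circle,

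$$|P|^2\le\Big(\frac{1+s}{1-s}\Big)^n\le e^{4ns}.$$

The function $\log|P|$ is subharmonic, and the Poisson kernel at $-1/2$ is at most $3$. Since $n\le2h$,

$$\log|P(-1/2)|\le3\cdot s\cdot2ns=27n\sigma\le3.$$

Apply this estimate to a multiple of $P(\zeta)=\frac12(1-\zeta)^2Q(\mu(\zeta))$. On the circle $|P|=\chi|Q(\mu)|$, and $P(-1/2)=\frac98Q(0)$. As $e^3<21$, we obtain

$$|Q(0)|\le21\max_{\mathcal A}\chi\,|Q(\mu)|.$$

By finite-dimensional separation, the functional $Q\mapsto Q(0)$ lies in the convex hull of the compact family

$$Q\mapsto21\chi(\zeta)\operatorname{Re}\big(\epsilon Q(\mu(\zeta))\big),\qquad\zeta\in\mathcal A,\ |\epsilon|=1.$$

This is (17). □

**Lemma 6.** *Let $0<\sigma\le1$ and $C_0=1296$. Let $G$ be a $1$-ism map on a Euclidean space $E$ with a chain $\{V_k\}$. Then there are a Euclidean space $\widehat E\supset E$, a linear map $\Pi:\widehat E\to E$ equal to the identity on $E$, and a map $\widehat G$ on $\widehat E$ with a chain $\{\widehat V_j\}$, such that:*

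(i) *$\widehat G$ is $1$-Lipschitz and $(1-\sigma)$-cohypomonotone, and it has the same zeros as $G$.*

(ii) *$\|\Pi\|\le C_0$, and $\max\{\|G\Pi u\|,\|u-\Pi u\|\}\le C_0\|\widehat Gu\|$ for all $u$.*

(iii) *$\Pi\widehat V_j\subset V_{\lfloor18\sigma j\rfloor}$ for all $j$.*

*Proof.* If $\sigma>1/18$, take $\widehat G=G$, $\Pi=I$, and $\widehat V_j=V_j$.

Otherwise, use the data of Lemma 5. Let $\widehat E$ consist of the tuples $u=(t,(\xi_i)_i)$ with $t\in E$ and each $\xi_i$ in the complexification of $E$. Regard it as a real Euclidean space with

$$\|u\|^2=\|t\|^2+\|\xi\|^2,\qquad\|\xi\|^2=\sum_ip_i\|\xi_i\|^2,$$

and identify $E$ with $\{\xi=0\}$. Define

$$\Pi u=t-21\sum_ip_i\sqrt{\chi_i}\operatorname{Re}(\epsilon_i\xi_i),\qquad g=\frac{G\Pi u}{C_0},\qquad \widehat Gu=\big(g,(\mu_i\xi_i+\sqrt{\chi_i}\,g)_i\big).$$

*Proof of (i).* Since $|\mu_i|\ge1/3$, we have $\widehat Gu=0$ exactly when $\xi=0$ and $Gt=0$.

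For the rest of (i), let $u,t,\xi,g$ denote differences of these quantities at two points, and let $\eta$ be the difference of the values of $\widehat G$. Put $X^2=\sum_ip_i\chi_i\|\xi_i\|^2$. Then

$$\|t-\Pi u\|\le21X,\qquad\langle g,\Pi u\rangle\ge C_0\|g\|^2,\qquad C_0\|g\|\le\|t\|+21X.$$

The last inequality implies $6\|g\|^2\le\|t\|^2+X^2/9$. By (16),

$$\|\eta\|^2\le\|\xi\|^2-\tfrac49X^2+2X\|g\|+3\|g\|^2\le\|\xi\|^2-\tfrac19X^2+6\|g\|^2\le\|u\|^2.$$

So $\widehat G$ is $1$-Lipschitz. We also have

$$
\begin{aligned}
\langle\eta,u\rangle&\ge C_0\|g\|^2-22X\|g\|+\sum_ip_i(\operatorname{Re}\mu_i)\|\xi_i\|^2,\\
\|\eta\|^2&\ge\sum_ip_i|\mu_i|^2\|\xi_i\|^2-2X\|g\|.
\end{aligned}
$$

Combining these with (16) gives

$$\langle\eta,u\rangle+(1-\sigma)\|\eta\|^2\ge1296\|g\|^2-24X\|g\|+\tfrac19X^2=\big(36\|g\|-\tfrac13X\big)^2\ge0.$$

*Proof of (ii).* Let $r=\|\widehat Gu\|$. Then $\|G\Pi u\|=C_0\|g\|\le C_0r$. From $|\mu_i|\ge1/3$ and $\chi_i\le2$ we get $\|\xi\|\le3(1+\sqrt2)r\le8r$. Also $\|t-\Pi u\|\le30\|\xi\|$. Hence $\|\Pi\|\le31$ and $\|u-\Pi u\|\le248r$.

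*Proof of (iii).* For a real polynomial $Q$ and $v\in E$, write

$$[Q,v]=\big(Q(0)v,\ (\sqrt{\chi_i}\,Q(\mu_i)v)_i\big).$$

By (17), $\Pi[Q,v]=0$ when $\deg Q<h$.

Let $\mathcal V_k$ be the set of tuples all of whose components have real and imaginary parts in $V_k$. For $j=k(h+1)+l$ with $0\le l\le h$, put

$$\widehat V_j=\mathcal V_k+\operatorname{span}\{[Q,v]:v\in V_{k+1},\ \deg Q<l\},$$

where the span is $\{0\}$ if $l=0$. These subspaces increase with $j$. Moreover, $\Pi\widehat V_j\subset V_k$ and $k\le j/(h+1)\le18\sigma j$.

It remains to check the chain property. If $u\in\widehat V_j$, then $g\in V_{k+1}$ and

$$\widehat Gu=\big(0,(\mu_i\xi_i)_i\big)+[1,g].$$

The linear map in the first term preserves $\mathcal V_k$ and sends $[Q(z),v]$ to $[zQ(z),v]$. Thus $\widehat Gu\in\widehat V_{j+1}$ if $l<h$. If $l=h$, then $\widehat Gu\in\mathcal V_{k+1}=\widehat V_{j+1}$. □

**Lemma 7** (resisting oracle; compare [22]). *Let $\widehat G$ have a chain $\{\widehat V_j\}$ in a Euclidean space $\widehat E$. For every deterministic method with $N$ evaluations, there is a linear isometry $U:\widehat E\to\mathcal H$ such that the output on $A=U\widehat GU^*$ satisfies $U^*x_N\in\widehat V_N$.*

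*Proof.* Start with any isometry $U$ on $\widehat V_0$. Suppose that $U$ is defined on $\widehat V_j$ and the method has produced $x_j$. Let $u_j\in\widehat V_j$ be such that $Uu_j$ is the projection of $x_j$ onto $U\widehat V_j$.

Extend $U$ isometrically to $\widehat V_{j+1}$, or to all of $\widehat E$ if $j=N$. In doing so, send the new orthogonal directions to vectors orthogonal to $x_0,\dots,x_j$. This is possible because $\mathcal H$ is infinite-dimensional. If $j<N$, answer the query with $U\widehat Gu_j$.

The final isometry satisfies $U^*x_j=u_j$ for every $j$. Hence all the answers agree with $A$. □

**Theorem 2.** *There are absolute constants $K,c_0>0$ with the following property. Let $\mathcal H$ be infinite-dimensional, $L,D>0$, $\rho\ge0$, $\sigma=1-\rho L>0$, and $N\ge1/\sigma$. Fix a deterministic method with $N$ evaluations.*

(a) *Let $\omega$ be a modulus with $\omega(r)\ge Kr/L$ for all $r$. There is a problem satisfying (H) and (3), with $B=0$ and $\operatorname{dist}(\vartheta_1,\Omega)\le D$, on which*

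$$\|x_N-P_\Omega\vartheta_1\|^2\ge c_0\min\Big\{D^2,\ D\,\omega\Big(\frac{LD}{\sigma N}\Big)\Big\}.$$

(b) *There is a problem satisfying (H), with $B=0$ and $\operatorname{dist}(\vartheta_1,\Omega)\le D$, on which*

$$\|Ax_N\|\ge c_0\frac{LD}{\sigma N}.$$

*If $\rho=0$, both operators can be taken to be $(1/L)$-ism.*

*Proof.* The rescaling $A\mapsto LD\,A((\cdot-\vartheta_1)/D)$ reduces the claim to $L=D=1$ and $\vartheta_1=0$, with modulus $r\mapsto\omega(LDr)/D$. Take

$$K=16C_0,\qquad m=\lceil36\sigma N\rceil\le37\sigma N,\qquad k=\lfloor18\sigma N\rfloor\le m/2.$$

(a) Put $r_*=1/(8C_0m)$ and $\Delta=\frac12\min\{1,\omega(r_*)\}$. Since $\omega(r_*)\ge2/m$, we have $1/m\le\Delta\le1/2$. Define $b>0$ by $b^2=(1-\Delta)/(m\Delta)$. Then

$$b\le1,\qquad\Delta=\frac1{1+mb^2},\qquad b^{-2}\le2m\Delta.$$

Apply Lemmas 4, 6, and 7 in turn, and let $A=U\widehat GU^*$. This operator satisfies (H), and

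$$\Omega=\{x:U^*x\in Z\},\qquad P_\Omega0=Uz^*,\qquad\operatorname{dist}(x,\Omega)=\operatorname{dist}(U^*x,Z).$$

With $r=\|Ax\|$, inequality (14) and Lemma 6(ii) give

$$\operatorname{dist}(x,\Omega)\le3C_0r+\Delta\min\{1,r/r_*\}.$$

The first term is at most $\omega(r)/2$ by the choice of $K$. The second is at most $\omega(r)/2$ because $\omega(r)\ge\omega(r_*)\min\{1,r/r_*\}$. Thus (3) holds.

Since $\Pi U^*x_N\in V_k$ and $\Pi z^*=z^*$, identity (15) yields

$$\|x_N-Uz^*\|^2\ge C_0^{-2}\operatorname{dist}(z^*,V_k)^2\ge\frac{\Delta}{4C_0^2}.$$

Finally, $r_*\ge1/(296C_0\sigma N)$, so $\omega(r_*)\ge\omega(1/(\sigma N))/(296C_0)$. This proves (a).

(b) On $\mathbb R^m$, use the classical shift example

$$(Gs)_i=\tfrac12(s_i-s_{i-1}),\qquad s_0:=m^{-1/2}.$$

The map $I-2G$ is nonexpansive, so $G$ is $1$-ism. Its unique zero has norm one, and the spans $V_j$ of the first $j$ coordinate vectors form a chain.

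On $V_k$ we have $s_m=0$. The coordinates of $Gs$ then sum to $-1/(2\sqrt m)$, and so $\|Gs\|\ge1/(2m)$. Lemmas 6 and 7 give $\|Ax_N\|\ge1/(2C_0m)$, which proves (b).

If $\rho=0$, then $\widehat G=G$ in both constructions, so $A$ is $1$-ism. □

**Corollary 2.** *Under the assumptions of Theorem 2(a), consider the problems satisfying (H), (3), and $\operatorname{dist}(\vartheta_1,\Omega)\le D$. The smallest worst-case distance to $P_\Omega\vartheta_1$ achievable by a deterministic method with $N$ evaluations of $A$ and of resolvents of $B$ is, up to absolute constant factors,*

$$\min\Bigg\{D,\ \sqrt{D\,\omega\Big(\frac{LD}{(1-\rho L)N}\Big)}\Bigg\}.$$

*Algorithm 1 attains this order without using $D$, $\omega$, or $N$.*

*Proof.* Theorem 2(a) is the lower bound. With $N$ evaluations, Algorithm 1 completes $n\ge\lfloor\sigma N/213\rfloor$ iterations, so $n+3\ge\sigma N/213$. By (2), its error is at most $d$. In particular, the bound on $\vartheta_{n+1}$ in (8) also holds for $n=0$. Now apply (8), using $\omega(tr)\le t\omega(r)$ for $t\ge1$. The last term of (8) is absorbed because $\omega(r)\ge Kr/L$. □

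For example, take $\omega(r)=\max\{\kappa r^\gamma,Kr/L\}$ with $0<\gamma\le1$, and with $\kappa\ge K/L$ if $\gamma=1$. For small $\varepsilon$, locating the nearest solution within distance $\varepsilon$ then takes

$$\Theta\Big(\frac{LD}{1-\rho L}\Big(\frac{\kappa D}{\varepsilon^2}\Big)^{1/\gamma}\Big)$$

evaluations in the worst case, with constants depending only on $\gamma$.

## 5. Solving a Minimax Problem

Consider

$$\min_p\max_q\ f(p)+\Phi(p,q)-g(q)$$

on a product of real Hilbert spaces. Here $f$ and $g$ are proper, convex, and lower semicontinuous, and $\Phi$ has an $L$-Lipschitz gradient. The stationary points are the solutions of (1) with

$$A=(\nabla_p\Phi,-\nabla_q\Phi),\qquad B=\partial f\times\partial g.$$

Omitting $q$ and taking $f$ to be an indicator function recovers the constrained minimization problem of [1].

**Theorem 3.** *Suppose that a stationary point exists and that $A+B$ is $\rho$-cohypomonotone with $\rho L<1$. (If $\Phi$ is convex-concave, one may take $\rho=0$.) Then Algorithm 1 converges strongly to the stationary point $\tau$ nearest to $\vartheta_1$, with the residual bound of Theorem 1(b). If, in addition, the spaces are finite-dimensional, $\Phi$ is quadratic, and $f,g$ are polyhedral, then $\|\vartheta_n-\tau\|=O(n^{-1/2})$.*

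*Proof.* The first assertion is Theorem 1. In the second case, the graph of $A+B$ is a finite union of polyhedra. Robinson [26] proved that every multifunction with such a graph is locally upper Lipschitz at each point. Applied to $(A+B)^{-1}$ at $0$, this gives $\operatorname{dist}(y,\Omega)\le\kappa\|v\|$ whenever $v\in(A+B)y$ is small enough. Corollary 1 applies with $\gamma=1$. □

## 6. Solving a Split Feasibility Problem

Let $T:\mathcal H_1\to\mathcal H_2$ be a nonzero bounded linear operator. Let $\mathcal C\subset\mathcal H_1$ and $\mathcal Q\subset\mathcal H_2$ be closed and convex, and suppose that $\mathcal S=\{x\in\mathcal C:Tx\in\mathcal Q\}$ is nonempty. Take

$$A=T^*(I-P_{\mathcal Q})T,\qquad B=N_{\mathcal C},\qquad L=\|T\|^2,\qquad\rho=0,$$

where $N_{\mathcal C}$ is the normal cone operator, so that $J=P_{\mathcal C}$.

**Theorem 4.** *Algorithm 1 converges strongly to $\tau=P_{\mathcal S}\vartheta_1$. If $0<\gamma\le1$ and $\operatorname{dist}(y,\mathcal S)\le\kappa\operatorname{dist}(Ty,\mathcal Q)^\gamma$ for all $y\in\mathcal C$ near $\tau$, then*

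$$\|\vartheta_n-\tau\|=O\big(n^{-\gamma/(4-2\gamma)}\big).$$

*Proof.* For $v\in(A+B)y$ and $z\in\mathcal S$,

$$\langle v,y-z\rangle\ge\langle Ty-P_{\mathcal Q}Ty,\ Ty-Tz\rangle\ge\operatorname{dist}(Ty,\mathcal Q)^2.$$

Taking $v=0$ shows that $\Omega\subset\mathcal S$, and the reverse inclusion is immediate. So Theorem 1 gives strong convergence.

Taking $z=P_{\mathcal S}y$ and using the assumed bound, we obtain

$$\operatorname{dist}(y,\mathcal S)\le\kappa^{2/(2-\gamma)}\|v\|^{\gamma/(2-\gamma)}$$

near $\tau$. Now apply Corollary 1. □

Theorem 2 concerns general inclusions, so we do not claim that the rates in Theorems 3 and 4 are optimal for these special problems. For feasibility problems, rates of this kind appear in [13].

## 7. Discussion of an Example

We close with an exact calculation; no numerical experiments are reported.

**Example 1.** Let $N\ge\kappa\ge2$. Take the map $G_0$ from the proof of Lemma 4 with $m=2N$ and $b^2=2/\kappa$. It is $1$-ism, it has the chain $\{V_k\}$, and

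$$\operatorname{dist}(u,Z_0)\le2Y_m/b\le\kappa\|G_0u\|.$$

For any isometric copy $A=UG_0U^*$, the plain step $x^+=x-Ax$ therefore satisfies

$$\operatorname{dist}(x^+,\Omega)^2\le\operatorname{dist}(x,\Omega)^2-\|Ax\|^2\le(1-\kappa^{-2})\operatorname{dist}(x,\Omega)^2.$$

On the other hand, by Lemma 7 and (15), every deterministic method with $N$ evaluations has a copy on which

$$\|x_N-P_\Omega0\|^2\ge\frac{2\kappa N}{(\kappa+4N)^2}\ge\frac{2\kappa}{25N}.$$

**Remark 3.** These operators belong to the class considered in [1]. For fixed $\kappa$, coming within $\varepsilon$ of *some* solution takes $O(\log(1/\varepsilon))$ evaluations. Coming within $\varepsilon$ of the *nearest* solution takes order $\varepsilon^{-2}$ evaluations in the worst case. No deterministic choice of inertia, relaxation, or shrinking sets avoids this cost, and Algorithm 1 matches it up to a constant factor.

## References

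[1] H. A. Hammad, H. ur Rehman, and M. De la Sen, "Shrinking projection methods for accelerating relaxed inertial Tseng-type algorithm with applications," *Mathematical Problems in Engineering*, Article ID 7487383, 2020.

[2] P. Tseng, "A modified forward-backward splitting method for maximal monotone mappings," *SIAM Journal on Control and Optimization*, vol. 38, pp. 431–446, 2000.

[3] W. Takahashi, Y. Takeuchi, and R. Kubota, "Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 341, pp. 276–286, 2008.

[4] B. Tan, Z. Zhou, and X. Qin, "Accelerated projection-based forward-backward splitting algorithms for monotone inclusion problems," arXiv:2004.04326.

[5] M. Marques Alves, J. E. Navarro Caballero, M. Geremia, and R. T. Marcavillaca, "A strongly convergent inertial inexact proximal-point algorithm for monotone inclusions with applications to variational inequalities," arXiv:2407.03485.

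[6] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[7] T. Yoon and E. K. Ryu, "Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm," *ICML*, 2021.

[8] T. Yoon and E. K. Ryu, "Accelerated minimax algorithms flock together," *SIAM Journal on Optimization*, vol. 35, 2025.

[9] S. Lee and D. Kim, "Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems," *NeurIPS*, 2021.

[10] Y. Cai, A. Oikonomou, and W. Zheng, "Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion," arXiv:2206.05248.

[11] A. Alacaoglu, D. Kim, and S. J. Wright, "Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity," arXiv:2402.05071.

[12] T. Pethick, I. Mavrothalassitis, and V. Cevher, "Efficient interpolation between extragradient and proximal methods for weak MVIs," *ICLR*, 2025.

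[13] P. Barros, V. Guigues, R. Behling, and L.-R. Santos, "New operator designs for Halpern iterations with explicit rates under Hölder error bounds," arXiv:2601.14451.

[14] J. Park and E. K. Ryu, "Exact optimal accelerated complexity for fixed-point iterations," *ICML*, 2022.

[15] R. Jiang and T. Yoon, "Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems," arXiv:2609.30212.

[16] M. V. Solodov and B. F. Svaiter, "Forcing strong convergence of proximal point iterations in a Hilbert space," *Mathematical Programming*, vol. 87, pp. 189–202, 2000.

[17] L. D. Popov, "A modification of the Arrow–Hurwicz method for search of saddle points," *Mathematical Notes*, vol. 28, pp. 845–848, 1980.

[18] Y. Malitsky and M. K. Tam, "A forward-backward splitting method for monotone inclusions without cocoercivity," *SIAM Journal on Optimization*, vol. 30, pp. 1451–1472, 2020.

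[19] A. Böhm, "Solving nonconvex-nonconcave min-max problems exhibiting weak Minty solutions," *Transactions on Machine Learning Research*, 2023.

[20] H. H. Bauschke, W. M. Moursi, and X. Wang, "Generalized monotone operators and their averaged resolvents," *Mathematical Programming*, vol. 189, pp. 55–74, 2021.

[21] S. Sabach and S. Shtern, "A first order method for solving convex bilevel optimization problems," *SIAM Journal on Optimization*, vol. 27, pp. 640–660, 2017.

[22] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[23] A. V. Skorokhod, "Stochastic equations for diffusion processes in a bounded region," *Theory of Probability and Its Applications*, vol. 6, pp. 264–274, 1961.

[24] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel, "Accelerating smooth games by manipulating spectral shapes," *AISTATS*, 2020.

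[25] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.

[26] S. M. Robinson, "Some continuity properties of polyhedral multifunctions," *Mathematical Programming Study*, vol. 14, pp. 206–214, 1981.
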